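\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Exact Range of the Normal Approximation\\ to Steel's Test with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines when the Wilcoxon statistics in Steel's comparison of $K$ treatments with a control are jointly asymptotically normal under randomization, uniformly over rectangles. The criterion is necessary and sufficient, with no side condition on $K$, the sample sizes or the ties. It depends on the ties only through the midrank cumulants of orders two to six, and it comes with upper and lower error bounds. For groups of common size $n$ without ties the approximation holds exactly when $\log K=o(n^{2/3})$. Skewed ties lower the exponent to $1/2$, and the largest exponent over all tie patterns is $4/5$. A corrected approximation, which still needs only one quadrature, holds for $\log K=o(n)$ unless almost all observations share one value. Joint normality is also proved for all pairwise comparisons.

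\begin{flushleft}
{\bf Keywords}: Rank Tests, Multiple Comparisons, Randomization, High-Dimensional Normal Approximation, Quantile Coupling

{\bf AMS Subject Classifications}: 62G10, 62E17, 60F05
\end{flushleft}
\end{abstract}

\section{Introduction and Review}

Steel's test \cite{Steel59} ranks each of $K$ treatment samples against the same control sample and rejects when the largest of the resulting Wilcoxon statistics is too large. For samples from possibly discrete populations its limit theory is in \cite{MH}. Scholz \cite{Scholz} treated the randomization model, in which the $N$ pooled observations and their tie multiplicities $d_\nu$ are held fixed. He found the exact covariances and proved joint asymptotic normality for fixed $K$ under two conditions:

\smallskip
\noindent $C_1$:\quad each sample fraction $n_i/N$ has a positive limit;

\noindent $C_2$:\quad $\max_\nu d_\nu/N$ stays bounded away from one.
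\smallskip

\noindent He also suggested that the same should hold for the all pairs test of \cite{Dwass,Steel60}.

These conditions exclude very unequal groups, rare responses, and screening experiments with many treatments. Here we replace them by a condition that is necessary and sufficient (Theorem~\ref{main}). We then give a correction that remains accurate far beyond the point where the normal approximation fails (Theorem~\ref{corr}), and we prove the all pairs statement in a stronger form (Theorem~\ref{pairs}).

Wilcoxon statistics are doubly indexed permutation statistics. For these, \cite{ZBCL} gives univariate error bounds, \cite{FR} multivariate error bounds, and \cite{LSX} univariate moderate deviations. Moderate deviations for maxima of Studentized $U$-statistics from independent samples are in \cite{WYZG}. These papers give sufficient conditions. For sums of independent bounded vectors the sharp general bound over rectangles is due to Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK}, who also show that symmetry alone does not improve it. That bound does not cover the randomization model. For the independent, linearized analogue of a balanced Steel design it has order $(\log K)^{3/2}/\sqrt n$, and so it reaches $\log K=o(n^{1/3})$. The exact ranges found below for balanced designs under $C_2$ are all larger.

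Two known phenomena lie behind this. The maximum of many equicorrelated normal variables fluctuates mainly through their common factor \cite{Berman}, and the location of the maximum of many independent sums is governed by the Cram\'er series \cite{ACH}. To bring them to bear on pairwise ranks in a random partition we use successive conditional quantile couplings, a device going back to \cite{KMT} and surveyed in \cite{MZ}. The main cited input is the finite population theorem of Hu, Robinson and Wang \cite{HRW}.

\section{Assumptions and Notation}

There are $N\ge3$ subjects with fixed responses $w_1,\ldots,w_N$, not all equal. They are split uniformly at random into a control group of size $n_0$ and treatment groups labeled so that
\[
n_1\le n_2\le\cdots\le n_K .
\]
Let $F$ be the uniform distribution on all subjects and $F_i$ that on group $i$. We write $Ff$ for the mean of $f$ under $F$. With $s(x,y)=\sign(w_y-w_x)$ put
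\[
T_i=\iint s(x,y)\,dF_0(x)\,dF_i(y)=\frac{2}{n_0n_i}\Bigl(W^\ast_{X_0,X_i}-\frac{n_0n_i}{2}\Bigr),\qquad i=1,\ldots,K,
\]
where $W^\ast_{X_0,X_i}$ is the Mann--Whitney count with ties scored one half.

For random vectors $V,V'$ let
\[
\rho(V,V')=\sup_A|P(V\in A)-P(V'\in A)|,
\]
the supremum being over products of intervals, bounded or not. Let $G$ be the centered normal vector with the covariance matrix of $T=(T_1,\ldots,T_K)$. This is the approximation used in \cite{Scholz}, and we study
\[
\Delta=\rho(T,G).
\]
The acceptance regions of the one-sided and two-sided Steel tests are rectangles, so $\Delta$ bounds the error in all their significance probabilities. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants implied by $O(\cdot)$ are absolute as well.

\section{Conditional Moments and Cumulants}

Let $\pi_j$ be the probability that $j$ subjects drawn without replacement are all tied, and put $v_1=(1-\pi_3)/3$ and $v_2=(1-3\pi_2+2\pi_3)/3$. Formulas (3) and (4) of \cite{Scholz} can be written as
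\begin{equation}\label{cov}
\var T_i=v_1\Bigl(\frac1{n_0}+\frac1{n_i}\Bigr)+\frac{v_2}{n_0n_i},\qquad
\cov(T_i,T_j)=\frac{v_1}{n_0}\quad(i\ne j).
\end{equation}
Since $3v_2$ is the probability of drawing three different values, $0\le v_2\le v_1$.

The centered midrank score is
\[
g(y)=\int s(x,y)\,dF(x)=\frac{2\,\mathrm{midrank}(y)-N-1}{N}.
\]
Put $p_\nu=d_\nu/N$ and cut $[-1,1]$ into consecutive intervals of lengths $2p_\nu$. The value $g_\nu$ of $g$ on tie class $\nu$ is the midpoint of interval $\nu$. Comparing with the first three moments of the uniform law on $[-1,1]$ gives
\begin{equation}\label{mom}
Fg=0,\qquad \sigma^2:=Fg^2=\frac{1-\sum p_\nu^3}{3},\qquad Fg^3=-\sum p_\nu^3g_\nu .
\end{equation}
With $p=\max p_\nu$ and $q=1-p$ it follows that
\begin{equation}\label{sq}
\max(pq,\,q/3)\le\sigma^2\le q .
\end{equation}
Moreover $3\sigma^2$ is the probability that three subjects drawn with replacement are not all tied. Hence
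\[
\sigma^2=\Bigl(1-\frac1N\Bigr)\Bigl(1-\frac2N\Bigr)v_1+\frac{N-1}{N^2}(1-\pi_2),
\]
and $0\le1-\pi_2\le3v_1$ yields
\begin{equation}\label{v1}
\sigma^2\le v_1\le\sigma^2(1+C/N).
\end{equation}

Let $\Lambda(\theta)=\log Fe^{\theta g}$, with cumulants $\kappa_r=\Lambda^{(r)}(0)$ and standardized cumulants $\gamma_r=\kappa_r/\sigma^r$. Midranks cannot match a normal law through the sixth moment. This is why only finitely many cumulants enter our criterion.

\begin{lemma}\label{cum}
For every tie pattern, $|\kappa_3|+|\kappa_4|+|\kappa_6|\ge c\sigma^2$.
\end{lemma}

\begin{proof}
Write $v=\sigma^2$ and suppose that the left side is at most $av$, with $a$ sufficiently small. Then
\[
Fg^3=O(av),\qquad Fg^4=3v^2+O(av),\qquad Fg^6=15v^3+O(av).
\]
From $Fg^6\le Fg^4$ we get $v\le0.21$. Thus $p^2\ge\sum p_\nu^3\ge0.37$ and $pq\le0.21$, which force $q\le0.3$.

Let $g_\ast$ be the value of $g$ on the largest class. The interval picture shows $|g_\ast|\le q$, and (\ref{mom}) gives $|g_\ast|\le(q/p)^3+O(a)\le0.1$. Every other value satisfies $|g|\ge p-|g_\ast|\ge0.6$. So $f=g^2(1-g^2)(g^2-0.36)$ is nonnegative off the largest class, and
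\[
Ff\ge-0.36\,pg_\ast^2\ge-0.036\,pq\ge-0.036\,v .
\]
But $Ff=v\{-15v^2+4.08v-0.36+O(a)\}\le v\{-0.08+O(a)\}$, a contradiction.
\end{proof}

\section{Approximate Significance Probabilities}

Define the effective sample sizes $m_i=\sigma^2n_i$ and $m=\min_{0\le i\le K}m_i$. By (\ref{sq}), $m_i$ is within a factor of three of the expected number of members of group $i$ outside the largest tie class. With $L_k=1+\log k$ put
\begin{equation}\label{delta}
\delta_k=\min\bigl(\sqrt{n_0},\sqrt{n_kL_k}\,\bigr)\sum_{r=3}^6|\gamma_r|\Bigl(\frac{L_k}{n_k}\Bigr)^{(r-1)/2},
\qquad \delta=\max_{1\le k\le K}\delta_k,
\end{equation}
and
\[
\eta^2=\max\Bigl(\frac1{m_0},\ \max_{1\le k\le K}\frac{L_k}{m_k}\Bigr),\qquad
\ell=\log(e+1/\eta),\qquad \eps=\eta\,\ell^{3/2}.
\]
In units of $\sigma$, the sum in (\ref{delta}) measures how far non-normality displaces the largest of $k$ statistics. The factor in front of it is the reciprocal of the spread of that maximum.

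\begin{theorem}\label{main}
For all $K$, all sample sizes and all tie patterns,
\begin{equation}\label{two}
c\min(1,\delta)-C\eps\ \le\ \Delta\ \le\ C(\delta+\eps).
\end{equation}
Along an arbitrary sequence of designs and tie patterns, $\Delta\to0$ if and only if
\[
m\to\infty\qquad\text{and}\qquad\delta\to0 .
\]
\end{theorem}

For bounded $K$ the second condition follows from the first. In that case $C_1$ and $C_2$ are replaced by the single necessary and sufficient condition
\[
\Bigl(1-\max_\nu\frac{d_\nu}{N}\Bigr)\min_{0\le i\le K}n_i\longrightarrow\infty .
\]

The term $\delta$ can be removed by changing the approximation. Define the nondecreasing function $\psi$ by $\psi(0)=0$ and
\begin{equation}\label{psi}
\psi(u)=\inf_{\theta>0}\frac{\Lambda(\theta)+u^2/2}{\theta}\quad(u>0),\qquad
\psi(u)=\sup_{\theta<0}\frac{\Lambda(\theta)+u^2/2}{\theta}\quad(u<0).
\end{equation}
For independent standard normal $Z_0,\ldots,Z_K$ let
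\[
Y_i=\frac{\sigma Z_i}{\sqrt{n_i}},\qquad G^0_i=Y_i-Y_0,\qquad G_i^\psi=\psi\Bigl(\frac{Z_i}{\sqrt{n_i}}\Bigr)-Y_0 .
\]

\begin{theorem}\label{corr}
For all $K$, all sample sizes and all tie patterns, $\rho(T,G^\psi)\le C\eps$.
\end{theorem}

To compute with this, let $\chi(x)=\sup\{u:\psi(u)\le x\}$. For $\min g<x<\max g$ this is the signed root
\[
\chi(x)=\sign(x)\bigl\{2\sup\nolimits_\theta(\theta x-\Lambda(\theta))\bigr\}^{1/2}
\]
familiar from saddlepoint approximations \cite{Daniels}. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Conditioning on $Z_0$ gives, uniformly in $x_1,\ldots,x_K$,
\begin{equation}\label{quad}
P(T_i\le x_i\text{ for all }i)=\int_{-\infty}^\infty\prod_{i=1}^K
\Phi\Bigl(\sqrt{n_i}\,\chi\Bigl(x_i+\frac{\sigma z}{\sqrt{n_0}}\Bigr)\Bigr)\varphi(z)\,dz+O(\eps).
\end{equation}
For two-sided tests each factor becomes a difference of two such terms. Under $C_2$ the error tends to zero whenever $n_0\to\infty$ and $L_K=o(n_1)$. Both theorems are proved in the Appendix.

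\section{Examples}\label{ex}

Let all treatment groups have size $n\to\infty$ and assume $C_2$. Suppose that, for some $r\in\{3,\ldots,6\}$, we have $\gamma_j=0$ for $3\le j<r$ and $\gamma_r\to\gamma\ne0$. By Theorem~\ref{main}, $\Delta\to0$ if and only if $\log K=o(n^b)$, where
\[
b=\frac{r-2}{r-1}\quad\text{if } n_0\asymp n,\qquad\qquad b=\frac{r-2}{r}\quad\text{if }n_0\ge nL_K .
\]
\begin{center}
\begin{tabular}{lccc}
\hline
Tie pattern & $r$ & $b$ for $n_0\asymp n$ & $b$ for $n_0\ge nL_K$\\
\hline
two values, fixed unequal proportions & 3 & $1/2$ & $1/3$\\
no ties ($\gamma=-6/5$) & 4 & $2/3$ & $1/2$\\
proportions $\frac16,\frac23,\frac16$ ($\gamma=-6$) & 6 & $4/5$ & $2/3$\\
\hline
\end{tabular}
\end{center}
By Lemma~\ref{cum}, no sequence of tie patterns does better than the last row. A large control group shortens the range, because its sampling error no longer hides the displacement of the maximum. The corrected formula (\ref{quad}) is valid for $\log K=o(n)$ in all six cases.

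\section{Approximation Quality}

The failure at the boundary affects the level of the test itself. In the setting of Section~\ref{ex} take $n_0=n$ and $\log K\sim a\,n^{(r-2)/(r-1)}$ with $a>0$. Put $M=\max_{1\le i\le K}Z_i$, so that $M-\sqrt{2\log K}\to0$ in probability. Lemma~\ref{iid}(b) in the Appendix gives
\[
\frac{\sqrt n}{\sigma}\,\psi\Bigl(\frac{M}{\sqrt n}\Bigr)-M\longrightarrow h:=\frac{\gamma\,(2a)^{(r-1)/2}}{r!}
\]
in probability. By Theorem~\ref{corr}, $\sqrt n\max_iT_i/\sigma-\sqrt{2\log K}$ has limit law $\mathcal N(h,1)$. By (\ref{GG}) below, the corresponding limit for $G$ is $\mathcal N(0,1)$. So the upper one-sided test, calibrated by the normal approximation at nominal level $\alpha$, has limiting level
\[
1-\Phi\bigl(\Phi^{-1}(1-\alpha)-h\bigr).
\]
It is conservative without ties and liberal for positively skewed midranks.

These statements concern orders of magnitude and limits. We have not computed the constants in (\ref{two}), and we do not claim that the remainder $\eps$ has the best possible order.

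\section{Simultaneous Confidence Bounds}

In the continuous shift model, the coverage probabilities of the simultaneous bounds in \cite[Section~7]{Scholz} are rectangle probabilities of $T$ without ties. The second row of the table therefore gives ranges in which normal calibration achieves the nominal coverage asymptotically. Formula (\ref{quad}) gives the coverage to within $C\eps$ in every design.

\section{All Pairwise Comparisons}

Now let there be $K\ge2$ groups of sizes $n_1\le\cdots\le n_K$ and no control. Put $T_{ij}=\iint s(x,y)\,dF_i(x)\,dF_j(y)$ and $m=\sigma^2n_1$. Let $\Delta_{\rm pairs}$ be the $\rho$-distance between $(T_{ij})_{i<j}$ and the centered normal vector with the same covariance matrix.

\begin{theorem}\label{pairs}
For all $K$, all sample sizes and all tie patterns,
\[
\Delta_{\rm pairs}\le C\sqrt{\frac{L_K}{m}}\,\Bigl(L_K+\log^{3/2}(e+m)\Bigr).
\]
In particular, $L_K=o(m^{1/3})$ implies $\Delta_{\rm pairs}\to0$. For bounded $K$, $\Delta_{\rm pairs}\to0$ if and only if $m\to\infty$.
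\end{theorem}

This contains the statement proposed in \cite[Section~8]{Scholz}. The exponent $1/3$ cannot be raised in this generality: the comparisons with the largest group form a Steel vector, and the top right entry of the table can be applied to it. For growing $K$ we do not obtain a criterion for each individual all pairs design.

\section*{Appendix}

We write $\|\cdot\|_t$ for the $L^t$ norm and $S[z]$ for the $\Phi(z)$-quantile of a random variable $S$.

\subsection*{Quantiles of a single sum}

\begin{lemma}\label{iid}
Let $\xi$ be any centered variable with $|\xi|\le2$ and variance $\sigma^2>0$. Let $\Lambda$ be its cumulant generating function, define $\psi$ by (\ref{psi}), and put $H(\theta)=\Lambda(\theta)-\sigma^2\theta^2/2$. There is an absolute $c_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] For $0<|u|\le c_0\sigma$ the extremum in (\ref{psi}) is attained at a point $\theta_u=(u/\sigma)(1+O(|u|/\sigma))$ between $u/(2\sigma)$ and $2u/\sigma$. Also $\sigma/2\le\psi'(u)\le2\sigma$.
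\item[(b)] For these $u$, $\psi(u)-\sigma u=H(\theta)/\theta$ for some $\theta$ between $u/\sigma$ and $\theta_u$. In particular $|\psi(u)-\sigma u|\le Cu^2$.
\item[(c)] If $S$ is a sum of $n$ independent copies of $\xi$ and $1+|z|\le c_0\sigma\sqrt n$, then $|S[z]-n\psi(z/\sqrt n)|\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
For $|\theta|\le1$ the exponentially tilted law has density between $c$ and $C$ with respect to the law of $\xi$. Its variance is thus of order $\sigma^2$, and
\begin{equation}\label{der}
|\Lambda^{(r)}(\theta)|\le C\sigma^2\qquad(2\le r\le7,\ |\theta|\le1).
\end{equation}
Hence $\Lambda''(\theta)=\sigma^2(1+O(|\theta|))$ and $\theta\Lambda'(\theta)-\Lambda(\theta)=\frac12\sigma^2\theta^2(1+O(|\theta|))$. Replacing $\xi$ by $-\xi$ if necessary, take $u>0$. The minimizer in (\ref{psi}) is the unique positive solution of $\theta\Lambda'-\Lambda=u^2/2$. It satisfies $\psi(u)=\Lambda'(\theta_u)$ and $\psi'(u)=u/\theta_u$. This gives (a).

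The function being minimized is $(\sigma^2\theta^2+u^2)/(2\theta)+H(\theta)/\theta$. Its first term is at least $\sigma u$, with equality at $\theta=u/\sigma$. So $\psi(u)-\sigma u$ lies between the values of $H(\theta)/\theta$ at $\theta_u$ and at $u/\sigma$. With (\ref{der}) this gives (b).

For (c) put $b=\sigma\sqrt n$ and $R(y)=e^{y^2/2}(1-\Phi(y))$. Let $0\le z\le cb$ and $\theta=\theta_{z/\sqrt n}$, with $\theta=0$ for $z=0$. Tilting by $\theta$ and applying the Berry--Esseen theorem under the tilted law gives
\[
P\{S>n\psi(z/\sqrt n)\}=e^{-z^2/2}\{R(y)+O(1/b)\},
\]
where $y=\theta\sqrt{n\Lambda''(\theta)}=z+O(z^2/b)$. Since $|R'(y)|\le C(1+y)^{-2}$, we may replace $R(y)$ by $R(z)$. The same holds for the non-strict inequality and for the lower tail, so
\[
|P\{S\le n\psi(z/\sqrt n)\}-\Phi(z)|\le C\varphi(z)/b\qquad(|z|\le cb).
\]
Choose $C'$ large and then $c_0$ small. A shift of $z$ by $\pm C'/b$ outweighs this error, and by (a) it changes $n\psi(z/\sqrt n)$ by at most $2C'$.
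\end{proof}

\begin{lemma}\label{srs}
Draw $n$ times without replacement from $M$ numbers in $[-2,2]$ with variance $v$. Let $S$ be the sample sum and $b^2=nv(1-n/M)$. For $t\ge1$ and all real $z$:
\begin{itemize}
\item[(a)] $P\{|S-ES|>C(b\sqrt t+t)\}\le e^{-t}$ and $\|S-ES\|_t\le C(b\sqrt t+t)$.
\item[(b)] The supremum distance between the sample and population distribution functions has $L^t$ norm at most $C\sqrt{t/n}$.
\item[(c)] $|S[z]-ES-bz|\le C(1+z^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
The expectation of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem~4]{Hoeffding}. The proof there applies equally to vector sums. So (a) follows from the moment generating function bound in Bernstein's inequality, applied to the smaller of the sample and its complement. Part (b) follows from the Dvoretzky--Kiefer--Wolfowitz inequality.

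By (a), $|S[z]-ES|\le C\{b(1+|z|)+1+z^2\}$. This proves (c) when $1+|z|\ge cb$, for any fixed $c$. For the other $z$ we use \cite[Theorem~1.1]{HRW}, which for numbers in $[-2,2]$ gives
\[
\Bigl|\log\frac{P\{\pm(S-ES)\ge xb\}}{1-\Phi(x)}\Bigr|\le\frac{C(1+x)^3}{b}\qquad(0\le x\le cb).
\]
The derivative of $\log(1-\Phi(x))$ is at most $-c(1+|x|)$ for $x\ge-1$. So when $(1+x)/b$ is small, both probabilities lie between the two values $1-\Phi(x\pm C(1+x^2)/b)$. Inverting gives (c).
\end{proof}

\subsection*{Perturbations of the approximating vector}

Theorem~\ref{corr} and (\ref{two}) are trivial unless $\eta$ is below a small absolute constant, which we now assume. For $1\le i\le K$ put
\[
k_i=\min(i,K+1-i),\qquad\lambda_i=1+\log k_i,\qquad t_i=\lambda_i+\ell,
\]
\[
\omega_i=\frac{\sigma}{\sqrt{n_0}}+\frac{\sigma}{\sqrt{n_i\lambda_i}} .
\]
We shall use repeatedly that
\begin{equation}\label{basic}
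\sum_ik_i^{-2}\le4,\qquad m_i\ge\eta^{-2},\qquad\lambda_i\le L_i\le\eta^2m_i,\qquad t_i\le2\eta^2\ell\,m_i .
\end{equation}
With probability at least $1-C\eta$,
\begin{equation}\label{Z}
|Z_0|\le2\sqrt\ell,\qquad|Z_i|\le2\sqrt{t_i}\quad(1\le i\le K).
\end{equation}

\begin{lemma}\label{smooth}
Let $V$ be $G^0$ or $G^\psi$, and let $\alpha\ge\eta$. Suppose that, with probability at least $1-\alpha$, $|V_i'-V_i|\le\alpha\omega_i$ for all $i$. Then $\rho(V,V')\le C\alpha$.
\end{lemma}

\begin{proof}
Consider first $P(Z_i\in J_i\text{ for all }i)$ for intervals $J_i$, and move both endpoints of each $J_i$ outward at speed $\lambda_i^{-1/2}$. Let $q_i=P(Z_i\notin J_i)$. Mills' ratio gives $\varphi(x)\le C\sqrt\lambda\,(1-\Phi(x))+e^{-2\lambda}$ for all $x$ and all $\lambda\ge1$. The rate of change is therefore at most
\[
C\sum_iq_i\prod_{j\ne i}(1-q_j)+2\sum_ie^{-2\lambda_i}\le C,
\]
the first sum being the probability that exactly one $Z_i$ misses its interval.

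Now assume $\alpha\le1$ and write $V_i=f(Z_i/\sqrt{n_i})-Y_0$. By (\ref{basic}) and Lemma~\ref{iid}(a), $f'(u)\ge\sigma/2$ for $|u|\le(2\sqrt{t_i}+2)/\sqrt{n_i}$. So outside an event of probability $C\alpha$,
\[
V_i'=f\Bigl(\frac{Z_i+\alpha_i}{\sqrt{n_i}}\Bigr)-\frac{\sigma(Z_0+\alpha_i')}{\sqrt{n_0}},\qquad
|\alpha_i|\le\frac{2\alpha}{\sqrt{\lambda_i}},\quad|\alpha_i'|\le\alpha .
\]
For a rectangle $A$ let $A^+$ and $A^-$ be obtained by moving all faces outward and inward by $\alpha\sigma/\sqrt{n_0}$. Given $Z_0$, the events $\{V\in A^\pm\}$ confine each $Z_i$ to an interval. The first paragraph then yields
\[
P(V\in A^-)-C\alpha\le P(V'\in A)\le P(V\in A^+)+C\alpha .
\]
Given $Z_1,\ldots,Z_K$, the event $\{V\in A^+\setminus A^-\}$ confines $Z_0$ to a set of length at most $4\alpha$. The lemma follows.
\end{proof}

Call a term in coordinate $i$ \emph{negligible} if its absolute value is at most $C\eps\omega_i$. By (\ref{basic}) and the definition of $\eta$,
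\begin{equation}\label{negl}
\frac{\ell}{n_0},\qquad\frac{\ell}{n_i},\qquad\sigma\sqrt{\frac{\ell\,t_i}{n_0n_i}}\qquad\text{are negligible.}
\end{equation}
By (\ref{cov}) we may take $G_i=\sqrt{(v_1+v_2/n_0)/n_i}\,Z_i-\sqrt{v_1/n_0}\,Z_0$. Then (\ref{v1}) gives $|G_i-G_i^0|\le C(|Y_i|+|Y_0|)/n_0$, which is negligible on (\ref{Z}). Thus
\begin{equation}\label{GG}
\rho(G,G^0)\le C\eps .
\end{equation}

\subsection*{Proof of Theorem~\ref{corr}}

By Lemma~\ref{smooth} it suffices to couple $T$ and $G^\psi$ so that all differences $T_i-G_i^\psi$ are negligible on an event of probability at least $1-C\eta$.

\medskip\noindent\emph{Step 1: the coupling.}
Let $N_i=n_i+\cdots+n_K$, and let $P_i$ be the uniform distribution on the union of groups $i,\ldots,K$. For $i\ge1$ we have $N_i\ge k_in_i$. Put $a(y)=\int s(x,y)\,dF_0(x)$, so that $T_i=F_ia$, and define
\[
D_0=F_0g,\qquad D_i=F_ia-P_ia\quad(1\le i\le K).
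\]
Antisymmetry of $s$ gives $F_0a=0$ and $Fa=-D_0$, whence $P_1a=-ND_0/N_1$. Also $P_{j+1}a-P_ja=-n_jD_j/N_{j+1}$ for $j\ge1$. Therefore
\begin{equation}\label{helm}
T_i=-\frac{N}{N_1}D_0-\sum_{j=1}^{i-1}\frac{n_j}{N_{j+1}}D_j+D_i .
\end{equation}
Put $\bar Y_i=N_i^{-1}\sum_{j\ge i}n_jY_j$ and $E_i=Y_i-\bar Y_i$. Then (\ref{helm}) also holds with $G_i^0$ and $E_j$ in place of $T_i$ and $D_j$. The variables $E_0,\ldots,E_{K-1},\bar Y_0$ are independent and determine $Y_0,\ldots,Y_K$. We have $\var E_i=\sigma^2(1/n_i-1/N_i)$ and $D_K=E_K=0$.

Reveal the groups in the order $0,1,\ldots,K$. Given the past, group $i$ is a simple random sample from $P_i$. The randomized probability integral transform produces a standard normal $\zeta_i$, independent of the past, such that $D_i$ equals its conditional $\Phi(\zeta_i)$-quantile. Here the past includes the earlier $\zeta_j$. Set
\[
E_i=\sigma\sqrt{1/n_i-1/N_i}\;\zeta_i
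\]
and take $\bar Y_0\sim\mathcal N(0,\sigma^2/N)$ independent of everything else. This defines independent standard normal $Z_0,\ldots,Z_K$. With
\[
R_i=D_i-E_i,\qquad U_i=\sum_{j=1}^{i-1}\frac{n_j}{N_{j+1}}R_j
\]
we obtain
\begin{equation}\label{dec}
T_i=G_i^0-\frac{N}{N_1}R_0-U_i+R_i .
\end{equation}

\medskip\noindent\emph{Step 2: the conditional score distributions.}
Let $B$ be the set of subjects outside a fixed largest tie class, so that $F(B)=q\le3\sigma^2$. Subtract from $a$ and $g$ their values on that class, and call the results $\hat a$ and $\hat g$. Both are bounded by $2$ and vanish off $B$. Put
\[
\beta=\max_y|a(y)-g(y)|,\qquad
\tau_i=\sigma^{-2}\sum_{r\ge0}4^{-r}\bigl|(P_i-F)(\hat g^{\,r}1_B)\bigr| .
\]
Both are known before group $i\ge1$ is drawn. The control group and the support of $P_i$ are simple random samples from $F$. Lemma~\ref{srs}(b) and (a) thus give
\begin{equation}\label{bt}
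\|\beta\|_t\le C\sqrt{\frac t{n_0}},\qquad\|\tau_i\|_t\le C\sqrt{\frac{t}{k_im_i}}\qquad(1\le t\le m_i).
\end{equation}

For $|\theta|\le1$ and $j=0,1,2$,
\[
\bigl|P_i(\hat a^{\,j}e^{\theta\hat a})-F(\hat g^{\,j}e^{\theta\hat g})\bigr|\le C\sigma^2(\beta+\tau_i).
\]
Indeed, replacing $\hat a$ by $\hat g$ costs at most $C\beta P_i(B)\le C\beta\sigma^2(3+\tau_i)$, where $\beta\le2$. Replacing $P_i$ by $F$ then costs at most $C\sigma^2\tau_i$, by the exponential series. Consequently the cumulant generating function $\Lambda_i$ of $a-P_ia$ under $P_i$ satisfies
\begin{equation}\label{Lam}
|\Lambda_i''(\theta)-\Lambda''(\theta)|\le C\sigma^2(\beta+\tau_i)\qquad(|\theta|\le1).
\end{equation}
In particular, the standard deviation of $a$ under $P_i$ differs from $\sigma$ by at most $C\sigma(\beta+\tau_i)$. Lemma~\ref{srs}(c) now gives
\begin{equation}\label{R}
|R_0|\le\frac{C(1+\zeta_0^2)}{n_0},\qquad
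|R_i|\le\frac{C(1+\zeta_i^2)}{n_i}+\frac{C\sigma(\beta+\tau_i)|\zeta_i|}{\sqrt{n_i}}\quad(i\ge1).
\end{equation}

\medskip\noindent\emph{Step 3: the accumulated error.}
By (\ref{bt}) and (\ref{R}), $\|R_j\|_\ell\le C\eta\ell\sigma/\sqrt{n_j}$. The $R_j$ are martingale differences. For martingale differences $X_j$ and $t\ge2$ one has $\|\sum X_j\|_t^2\le(t-1)\sum\|X_j\|_t^2$, see \cite{Rio}. For $1\le j<K$ we have $N_j\le2N_{j+1}$, and so $n_j/N_{j+1}^2\le2(1/N_{j+1}-1/N_j)$. Hence
\begin{equation}\label{U}
\|U_i\|_\ell\le\frac{C\eta\ell^{3/2}\sigma}{\sqrt{N_i}}\le\frac{C\eps\sigma}{\sqrt{k_in_i}} .
\end{equation}
Since $\lambda_i\le2\sqrt{k_i}$ and $\ell\ge8$, Markov's inequality gives
\[
P\bigl\{|U_i|>C\eps\sigma/\sqrt{n_i\lambda_i}\bigr\}\le e^{-\ell}k_i^{-\ell/4}\le\eta k_i^{-2}.
\]
Use also normal tail bounds, and (\ref{bt}) with $t=\ell$ for $\beta$ and $t=2t_i$ for $\tau_i$. We obtain an event $\Omega$ of probability at least $1-C\eta$ on which (\ref{Z}) holds, every $U_i$ is negligible, and for all $i\ge1$
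\begin{gather*}
|\zeta_0|\le2\sqrt\ell,\qquad|\zeta_i|\le2\sqrt{t_i},\qquad|\bar Y_i|\le2\sigma\sqrt{t_i/N_i},\\
\beta\le C\sqrt{\ell/n_0},\qquad\tau_i\le C\sqrt{t_i/(k_im_i)} .
\end{gather*}
On $\Omega$, (\ref{negl}) shows that $N|R_0|/N_1\le C\ell(1/n_0+1/N_1)$ is negligible. Because $t_i/\sqrt{k_i}\le C\ell$, so is
\begin{equation}\label{pert}
\frac{\sigma(\beta+\tau_i)|\zeta_i|}{\sqrt{n_i}}\le C\sigma\sqrt{\frac{\ell\,t_i}{n_0n_i}}+\frac{Ct_i}{n_i\sqrt{k_i}} .
\end{equation}

\medskip\noindent\emph{Step 4: groups with $k_i\le m_i^4$.}
Here $t_i\le C\log m_i$. Since $m_i\ge\eta^{-2}$,
\[
\frac{t_i}{n_i}\le\frac{C(\log m_i)^{3/2}}{\sqrt{m_i}}\cdot\frac{\sigma}{\sqrt{n_i\lambda_i}}\le C\eps\omega_i .
\]
So on $\Omega$ the term $R_i$ is negligible by (\ref{R}) and (\ref{pert}), and $G_i^\psi-G_i^0$ is negligible by Lemma~\ref{iid}(b). By (\ref{dec}), $T_i-G_i^\psi$ is negligible.

\medskip\noindent\emph{Step 5: groups with $k_i>m_i^4$.}
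Here $t_i\le2\log k_i$, and group $i$ is a very small part of the remaining population. Fix a past that satisfies the bounds on $\beta$ and $\tau_i$ in $\Omega$. Then $P_i(B)\le4\sigma^2$, and $\sigma^2/2\le\Lambda_i''(0)\le2\sigma^2$.

Draw $x_1,\ldots,x_{n_i}$ independently from $P_i$. Let $y_j=x_j$ unless $x_j\in\{y_1,\ldots,y_{j-1}\}$, in which case choose $y_j$ uniformly among the unused subjects in the support of $P_i$. The $y_j$ form a sample without replacement. Put $S=\sum a(y_j)$ and $S'=\sum a(x_j)$.

Call step $j$ bad if $x_j\ne y_j$ and at least one of them lies in $B$. Only bad steps contribute to $S-S'$, each by at most $2$. As long as at most $8m_i$ of the earlier $y$'s lie in $B$, a step is bad with conditional probability at most
\[
\frac{8m_i}{N_i}+\frac{n_i}{N_i}\cdot\frac{4\sigma^2N_i}{N_i-n_i}\le\frac{16m_i}{k_in_i}.
\]
By Lemma~\ref{srs}(a), the count $8m_i$ is exceeded with probability at most $e^{-cm_i}$. A union bound over sets of twenty steps, together with $\log k_i\le\eta^2m_i$, gives
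\[
P(|S-S'|>40)\le(16m_i/k_i)^{20}+e^{-cm_i}\le k_i^{-10}.
\]
For $|z|\le2\sqrt{t_i}$, a shift of $z$ by $\pm m_i^{-1/2}$ changes $\Phi(z)$ by at least $ce^{-2t_i}m_i^{-1/2}>k_i^{-10}$. Hence
\[
S'[z-m_i^{-1/2}]-40\le S[z]\le S'[z+m_i^{-1/2}]+40 .
\]
Let $\psi_i$ be defined from $\Lambda_i$ by (\ref{psi}). Lemma~\ref{iid}(a) and (c) show that on $\Omega$
\[
|D_i-\psi_i(\zeta_i/\sqrt{n_i})|\le C/n_i .
\]

Next, (\ref{Lam}) gives $|\Lambda_i(\theta)-\Lambda(\theta)|\le C\sigma^2(\beta+\tau_i)\theta^2$. Evaluate each of the two extremal problems (\ref{psi}) at the solution of the other. For $u=\zeta_i/\sqrt{n_i}$ this yields
\[
|\psi_i(u)-\psi(u)|\le C\sigma(\beta+\tau_i)|u|,
\]
which is negligible by (\ref{pert}).

Finally, $t_i/k_i\le1/m_i$ implies $|\bar Y_i|\le2/n_i$. Since $Z_i=\sqrt{1-n_i/N_i}\,\zeta_i+\sqrt{n_i}\,\bar Y_i/\sigma$, it also implies $|Z_i-\zeta_i|\le C/\sqrt{m_i}$. So $\psi(\zeta_i/\sqrt{n_i})$ and $\psi(Z_i/\sqrt{n_i})$ differ by at most $C/n_i$. By (\ref{dec}),
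\[
T_i-G_i^\psi=-\frac{N}{N_1}R_0-U_i+\bar Y_i+\bigl\{D_i-\psi(Z_i/\sqrt{n_i})\bigr\},
\]
and all four terms are negligible on $\Omega$. \qed

\subsection*{Proof of Theorem~\ref{main}}

Put $Q(\theta)=\sigma^{-2}\sum_{r=3}^6|\kappa_r|\theta^{r-1}$. Then
\[
\delta_k=\min\bigl(\sqrt{m_0},\sqrt{m_kL_k}\,\bigr)\,Q\bigl(\sqrt{L_k/m_k}\,\bigr).
\]
Lemma~\ref{cum} and (\ref{der}) give $c\theta^5\le Q(\theta)\le C\theta^2$ on $[0,1]$. By Taylor's formula, for $0<|\theta|\le1$,
\begin{equation}\label{H}
\frac{H(\theta)}{\theta}=\sum_{r=3}^6\frac{\kappa_r\theta^{r-1}}{r!}+O\bigl(\sigma^2|\theta|Q(|\theta|)\bigr).
\end{equation}
By Theorem~\ref{corr} and (\ref{GG}), it suffices to prove (\ref{two}) with $\rho(G^\psi,G^0)$ in place of $\Delta$.

\medskip\noindent\emph{The upper bound.}
Work on the event (\ref{Z}) and use Lemma~\ref{iid}(b). If $\lambda_i<\ell$, then $|G_i^\psi-G_i^0|\le C\ell/n_i$ is negligible. Otherwise $|Z_i|\le C\sqrt{L_i}$, and (\ref{H}) gives
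\[
|G_i^\psi-G_i^0|\le C\sigma^2Q\bigl(\sqrt{L_i/m_i}\,\bigr)\le C\delta\omega_i .
\]
Now apply Lemma~\ref{smooth} with $\alpha=C(\delta+\eps)$.

\medskip\noindent\emph{The lower bound.}
Fix $k$ and write $L=L_k$. We show that the first $k$ coordinates alone give a distance of at least $c\min(1,\delta_k)-C\eps$. Let $C_\ast$ be a large absolute constant, fixed below. If $L\le C_\ast\log m_k$, then $\delta_k\le CL^{3/2}/\sqrt{m_k}\le C\eps$ and there is nothing to prove. So assume $L>C_\ast\log m_k$.

The numbers $m_1,\ldots,m_k$ fall into at most $1+\log_2m_k\le\sqrt k$ dyadic ranges. Hence at least $\sqrt k$ of the first $k$ groups have sizes in an interval $[n,2n]$ with $n\le n_k$. One of them has index $j\ge\sqrt k$, so $L\le2L_j\le4\eta^2\sigma^2n$. Thus
\[
\theta_\ast:=\sqrt{L/(\sigma^2n)}\le2\eta .
\]

For any two nonzero terms of the sum in (\ref{H}), the values of $\log\theta$ at which their absolute ratio lies in $[1/6,6]$ form an interval of length at most $2\log6$. There are at most six such intervals. So there are an absolute $c_1>0$ and a point $\theta_0\in[c_1\theta_\ast,\theta_\ast/10]$ such that, throughout $[\theta_0/10,10\theta_0]$, one term is at least six times each of the others in absolute value. On that interval
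\begin{equation}\label{shift}
H(\theta)/\theta\ \text{ has constant sign and }\ |H(\theta)/\theta|\ge b:=c\sigma^2Q(\theta_\ast).
\end{equation}

Put $L'=\theta_0^2\sigma^2n\in[c_1^2L,L/100]$, and choose $C_\ast$ so that $L'\ge16\log m_k$. Select a set $I$ of $\lceil e^{L'}\rceil\le\sqrt k$ of the groups just found. Define
\[
M=\max_{i\in I}\frac{Z_i}{\sqrt{n_i}},\qquad\Gamma(u)=\sum_{i\in I}\{1-\Phi(u\sqrt{n_i})\},
\]
and let $u_0$ solve $\Gamma(u_0)=1$. Since $L'$ is large, normal tail bounds give $\sigma\theta_0/2\le u_0\le2\sigma\theta_0$. The function $\Gamma(u)e^{nu^2/2}$ decreases on $[0,\infty)$. Combining this with $P(M>u)\le\Gamma(u)$ and $P(M\le u)\le e^{-\Gamma(u)}\le1/\Gamma(u)$ gives
\begin{equation}\label{M}
P(|M-u_0|>h)\le2e^{-nu_0h/2}\qquad(0\le h\le u_0).
\end{equation}

The maxima of $G_i^0$ and $G_i^\psi$ over $I$ are $V=\sigma M-Y_0$ and $V'=\psi(M)-Y_0$. Take $h=u_0/2$ in (\ref{M}). Outside an event of probability $2e^{-L'/16}\le2/m_k\le C\eps$, Lemma~\ref{iid}(b) and (\ref{shift}) show that $V'-V$ has a fixed sign and absolute value at least $b$. The distribution functions of $V$ and $V'$ are therefore at supremum distance at least
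\[
\sup_xP(x<V\le x+b)-C\eps .
\]
Next take $h=C/(nu_0)$ in (\ref{M}). With probability at least $1/2$, $V$ lies in a fixed interval of length $w=C\sigma\max\{n_0^{-1/2},(nL)^{-1/2}\}$. So the supremum above is at least $c\min(1,b/w)$. Finally,
\[
b/w\ge c\min\bigl(\sqrt{m_0},\sigma\sqrt{nL}\,\bigr)\,Q(\theta_\ast)\ge c\delta_k,
\]
because the middle expression is nonincreasing in $n$ and $n\le n_k$. This proves (\ref{two}).

\medskip\noindent\emph{Sufficiency.}
We no longer assume that $\eta$ is small. Since $Q$ is increasing, in every design
\begin{equation}\label{low}
\delta_k\ge c\sqrt m\,\min(1,L_k/m_k)^{5/2}.
\end{equation}
So $m\to\infty$ and $\delta\to0$ imply $\eta\to0$, and then $\Delta\to0$ by (\ref{two}).

\medskip\noindent\emph{Necessity of $m\to\infty$.}
Suppose that $T_1/\sqrt{\var T_1}$ is asymptotically standard normal while $m$ stays bounded along a subsequence. We pass to further subsequences freely. Let $n=\min(n_0,n_1)$ and $n'=\max(n_0,n_1)$. Then $m=\sigma^2n$ and $\var T_1\ge\sigma^2/n$.

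If $q\ge1/4$, then $n$ is bounded and $\var T_1$ is bounded below. As $|T_1|\le1$, the standardized statistic is bounded, a contradiction.

If $q<1/4$, then because $n\le N/2$ the smaller group lies inside the largest tie class with probability at least $(1-2q)^n\ge e^{-Cm}$. Given this event, $n'T_1$ is a sample sum from a population with values in $\{-1,0,1\}$, of which a fraction at most $2q$ is nonzero. It is thus integer valued with conditional variance at most $2qn'$. If $qn'$ is bounded, $T_1$ has an atom whose mass is bounded below. If $qn'\to\infty$, then $n/n'\to0$ and the conditional variance of $T_1/\sqrt{\var T_1}$ tends to zero. Both cases contradict a continuous limit law.

\medskip\noindent\emph{Necessity of $\delta\to0$.}
Let $\Delta\to0$, so that $m\to\infty$. By (\ref{two}) it is enough to show that $\eta^2\le m^{-1/5}$ eventually. If not, then along a subsequence there is a first index $k$ with $L_k/m_k>m^{-1/5}$. We have $k\ge2$, and so
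\[
L_k/m_k\le2L_{k-1}/m_{k-1}\le2m^{-1/5}.
\]
Merge groups $k+1,\ldots,K$, if there are any, into one group. This leaves the laws of the first $k$ coordinates of $T$ and $G$ unchanged. The new design has $\eta^2\le4m^{-1/5}\to0$, while $\delta_k\ge c$ by (\ref{low}). The lower bound proved above used only the first $k$ coordinates. So $\Delta$ stays bounded away from zero along the subsequence, a contradiction. \qed

\subsection*{Proof of Theorem~\ref{pairs}}

For the bound we may assume that $m$ is large and $L_K^3\le m$. In this proof put $\ell=\log(e+m)$ and $t=2(L_K+\ell)$, so that $t\le m$. Carry out Steps 1 and 2 without a control, with $a=g$ and $\beta=0$. They give
\[
F_ig=Y_i-\bar Y_1+R_i-U_i,\qquad\|R_i\|_r\le Cr/n_i\le\frac{Cr\sigma}{\sqrt{mn_i}}\quad(1\le r\le m).
\]
The argument for (\ref{U}) then gives $\|U_i\|_\ell\le C\ell^{3/2}\sigma/\sqrt{mk_in_i}$.

For $i<j$ let $a_i(y)=\int s(x,y)\,dF_i(x)$ and $h_i=a_i-g+F_ig$, so that
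\[
T_{ij}=F_jg-F_ig+F_jh_i .
\]
Antisymmetry gives $Fh_i=F_ih_i=0$. Thus $h_i$ has mean zero on the complement of group $i$. After subtraction of a constant, $h_i$ vanishes off $B$ and is bounded by $2\max|a_i-g|$. Since $n_i\le N/2$, the set $B$ makes up a fraction at most $2q$ of that complement. Apply Lemma~\ref{srs}(a) given group $i$, and then Lemma~\ref{srs}(b):
\[
\|F_jh_i\|_t\le C\sqrt{\frac t{n_i}}\,\Bigl(\sigma\sqrt{\frac t{n_j}}+\frac t{n_j}\Bigr)\le\frac{Ct\sigma}{\sqrt{mn_i}} .
\]

With further independent standard normal variables $Z_{ij}$ put
\[
G_{ij}=\frac{\sqrt{v_1}}{\sigma}(Y_j-Y_i)+\sqrt{\frac{v_2}{n_in_j}}\,Z_{ij}.
\]
By (\ref{cov}) this vector has the covariances of $(T_{ij})$; for disjoint pairs both vanish, those of $T$ by antisymmetry. By (\ref{v1}), $\var G_{ij}\ge\sigma^2/n_i$ and $\|G_{ij}-Y_j+Y_i\|_t\le Ct\sigma/\sqrt{mn_i}$. Markov's inequality and a union bound show that, with probability at least $1-C/m$,
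\[
\max_{i<j}\frac{|T_{ij}-G_{ij}|}{\sqrt{\var G_{ij}}}\le\frac{C(L_K+\ell^{3/2})}{\sqrt m}.
\]
For a centered normal vector $V$ in $\mathbb R^d$ with unit variances, Nazarov's inequality \cite{CCK} states that $P(V\le x+\alpha)-P(V\le x)\le\alpha(\sqrt{2\log d}+2)$ for all $x\in\mathbb R^d$ and $\alpha>0$. Applying it to the standardized $G_{ij}$ together with their negatives proves the bound. The necessity of $m\to\infty$ was shown above from a single coordinate, and that argument applies to $T_{12}$. \qed

\end{document}
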